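\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Lower Bounds for Planar Flow with\\Vertex Capacities and Many Sinks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kaplan and Nussbaum showed that in a planar network with one source and one sink, vertex capacities can be replaced by arc capacities, locally and without losing planarity. We show that with one source and many sinks, vertex capacities make the problem harder. Assuming the Orthogonal Vectors conjecture, no algorithm with polynomial preprocessing time maintains the exact maximum flow value of such a network under capacity changes in $O(n^{1-\varepsilon})$ amortized time per operation. For polynomially bounded integer capacities this is tight. Under the same conjecture, for every polynomial bound on the preprocessing and every $\varepsilon>0$ there is a constant $r$ such that $O(n^{1-\varepsilon})$ time does not suffice to tell whether all demands can still be met after $r$ arcs fail. With one sink, or without vertex capacities, $O(r^3)$ time suffices.

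We also prove an unconditional bound. We exhibit a planar network with vertex capacities in which $O(\log n)$ arcs may fail. Suppose that it is simulated by a planar network without vertex capacities, which has fixed supplies and demands of equal total, and whose capacities are affine functions of the capacities of these arcs. Then $\Omega(\sqrt{n}/\log^{3/2} n)$ of the new capacities must vary, however large the new network is.
\end{abstract}

\section{Introduction}

A capacity on a vertex of a flow network bounds the total flow that enters the vertex. In a general graph such capacities add nothing new, since a vertex can be split into two vertices joined by an arc~\cite{FF62}. Splitting may turn a planar graph into a nonplanar one. So it is natural to ask whether vertex capacities make \emph{planar} flow problems harder.

For one source and one sink they do not. Khuller and Naor~\cite{KN94} showed how to account for vertex capacities in the dual graph. Zhang, Liang and Chen~\cite{ZLC08} used the corresponding primal construction for undirected graphs. It replaces a vertex of capacity $c$ by a cycle of edges of capacity $c/2$, and the result is called the \emph{extended graph}. Kaplan and Nussbaum~\cite{KN11} proved that a directed planar graph and its extended graph have the same maximum flow value, and converted a maximum flow of the latter into one of the former in linear time. The replacement is local, so a change in one arc of the original graph is a change in one arc of the extended graph.

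Without vertex capacities, planarity remains useful when there are many terminals. Miller and Naor~\cite{MN95} showed that prescribed supplies and demands of equal total can be met if and only if the dual graph, with suitable lengths, has no negative cycle. Borradaile et al.~\cite{BKMNW17} compute a maximum flow with many sources and sinks in $O(n\log^3 n)$ time, where $n$ is the number of vertices.

With both vertex capacities and many terminals the extended graph may admit too much flow. For $k$ terminals and integer capacities at most $U$, Wang~\cite{W19} repairs the excess in $O(k^5 n\,\mathrm{polylog}(nU))$ time, and Enoch et al.~\cite{EFMM21} reduce the factor $k^5$ to $k^3$. For polynomially bounded integer capacities, the algorithm of Chen et al.~\cite{CKLPGS22} runs in almost linear time on all graphs. Thus in this range vertex capacities cost at most a factor $n^{o(1)}$ in a single computation. We look instead at networks that change.

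Here planarity is known to help. Italiano et al.~\cite{INSW11} support updates and maximum $st$-flow queries in undirected planar graphs in $\tilde O(n^{2/3})$ time. In directed planar graphs with polynomially bounded integer capacities, Karczmarz~\cite{K24} supports capacity changes and tests for an $st$-flow of a given value in $\tilde O(n^{6/7})$ time. For general graphs, Dahlgaard~\cite{D16} proved a conditional lower bound of $n^{1-o(1)}$ per update. For planar graphs, Abboud and Dahlgaard~\cite{AD16} derived a bound of $n^{1/2-o(1)}$ for distances from the APSP conjecture, and duality transfers it to cuts. We know of no larger published bound for planar maximum flow. An almost linear bound is known for a different planar problem, that of maintaining the diameter~\cite{AMW23}.

In this paper we show that the reduction of \cite{KN11} cannot be carried over to many sinks, even when there is one source. Assuming the Orthogonal Vectors (OV) conjecture, maintaining the exact maximum flow value of a planar network with vertex capacities and one source takes $n^{1-o(1)}$ amortized time per operation, after any polynomial preprocessing (Theorem~\ref{thm:dyn}). So recomputing from scratch is almost optimal. The bound holds for directed and for undirected graphs, and also when capacities only increase or only decrease.

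The gap is widest for a constant number of failures. Suppose that we preprocess a network whose demands can be met, and are then asked whether they can still be met without $r$ given arcs. If there is one sink, or if there are no vertex capacities, then $O(r^3)$ time is enough after polynomial preprocessing. With one source, many sinks and vertex capacities, the OV conjecture rules out $O(n^{1-\varepsilon})$ query time for a constant $r$, which depends on $\varepsilon$ and on the exponent of the preprocessing time (Theorem~\ref{thm:fail}).

We also bound the reductions themselves, with no conjecture. Consider a reduction to planar networks without vertex capacities, in which the new supplies and demands are fixed and must all be met, and the new capacities are affine functions of the old ones. On some network it must spread $O(\log n)$ given capacities over $\Omega(\sqrt n/\log^{3/2}n)$ arcs, whatever its running time and the size of its output (Theorem~\ref{thm:sim}). The closest earlier results concern mimicking networks. Undirected planar networks with $k$ terminals may need mimicking networks of size $2^{\Omega(k)}$~\cite{KPZ19}, while $O(k^2)$ suffices if the terminals lie on one face~\cite{GHP20}. Our example also stores exponentially many bits, but the arcs that read them all leave the same vertex, and the effect is due to the vertex capacities.

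All three bounds come from one grid network. Around each of its grid vertices, incoming and outgoing arcs alternate. This is the pattern on which the extended graph fails, and it underlies the analysis of Wang~\cite{W19}. We use it to pass a signal along each column without disturbing the rows. The network has $\Theta(n)$ sinks and polynomially large capacities, and our bounds are for exact answers. We make no claim about few sinks or unit capacities.

The paper is organized as follows. Section~\ref{sec:pre} fixes notation and treats the easy cases. Section~\ref{sec:grid} defines the grid network, and Section~\ref{sec:value} determines its maximum flow after failures. In Section~\ref{sec:sub} we encode families of sets in it. Section~\ref{sec:sim} proves the unconditional bound, and the last section proves the bounds on running time.

\section{Preliminaries}\label{sec:pre}

A \emph{network} is a directed graph $G=(V,E)$ with a capacity $c(x)\in[0,\infty]$ for every arc and every vertex $x$. Some vertices are \emph{sources} and have a \emph{supply}, and some others are \emph{sinks} and have a \emph{demand}. The network is \emph{without vertex capacities} if $c(v)=\infty$ for all $v\in V$. It is \emph{balanced} if the total supply equals the total demand.

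A \emph{flow} is a function $f:E\to\mathbb R$ that satisfies
\begin{align}
0\le f(e)\le c(e) &\quad\text{for every } e\in E,\\
\sum_{e\in in(v)}f(e)\le c(v) &\quad\text{for every } v\in V,
\end{align}
and is conserved at every vertex other than a source or a sink. The net outflow of a source must lie between $0$ and its supply, and the net inflow of a sink between $0$ and its demand. The \emph{value} of $f$ is the total net inflow of the sinks. The network is \emph{feasible} if some flow meets every demand in full.

A supply or a demand can be replaced by the capacity of an arc to a new terminal of degree one. So this is the usual maximum flow problem, and we count a change of a demand as a change of a capacity. If there is only one source we take its supply to be the total demand, which is the same as not bounding it. An undirected edge stands for two opposite arcs of the same capacity, and we may assume that at most one of them carries flow.

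In a network with one source $s$, a \emph{cut} is a set of arcs (or edges) and vertices, not containing $s$, that meets every path from $s$ to a sink. By path decomposition, the value of a flow is at most the total capacity of a cut.

We write $[d]=\{1,\dots,d\}$, and logarithms are to base $2$. The \emph{OV conjecture} states that for every $\eta>0$ there is a constant $C\ge1$ for which the following problem has no $O(M^{2-\eta})$ time algorithm: given two sets $A,B$ of $M$ vectors in $\{0,1\}^{\lceil C\log M\rceil}$, decide whether some $a\in A$ and $b\in B$ have inner product $0$. The conjecture follows from the Strong Exponential Time Hypothesis~\cite{W05}.

\subsection{Negative cycles}

Here we recall why the problem is easy without vertex capacities. Let $G$ be a balanced planar network without vertex capacities, with a fixed embedding. Adding arcs of capacity $0$, we may assume that it is connected. Fix a function $g:E\to\mathbb R$, which may be negative or exceed the capacities, that meets all supplies and demands exactly and is conserved elsewhere. One can be found on a spanning tree.

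The \emph{dual graph} has a vertex for each face of $G$. For each arc $e$ it has an arc $D(e)$ of length $c(e)-g(e)$, from the face to the left of $e$ to the face to its right, and an opposite arc of length $g(e)$.

\begin{lemma}\cite{MN95}\label{lem:mn}
The network $G$ is feasible if and only if its dual graph has no negative cycle.
\end{lemma}

Note that $g$ does not depend on the capacities, so $c(e)$ affects only the length of $D(e)$. When few capacities change, the rest of the dual graph can be summarized by distances.

\begin{lemma}\label{lem:small}
Let $H$ be a directed graph with no negative cycle. Add to it arcs $a_1,\dots,a_K$ of lengths $\ell_1,\dots,\ell_K$, and let $\delta(p,q)$ be the distance in $H$ from the head of $a_p$ to the tail of $a_q$. The enlarged graph has a negative cycle if and only if there is one in the complete directed graph on $[K]$, with loops, in which $(p,q)$ has length $\ell_p+\delta(p,q)$.
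\end{lemma}
\begin{proof}
A negative cycle of the enlarged graph contains a new arc. Replacing its portions between new arcs by shortest paths of $H$ gives a negative cycle on $[K]$. Conversely, a negative cycle on $[K]$ expands to a negative closed walk in the enlarged graph.
\end{proof}

For one source and one sink we use the following fact about the extended graph $G_e$. This graph is planar, has no vertex capacities, has size linear in that of $G$, and contains the arcs of $G$. Its other arcs do not depend on the arc capacities of $G$.

\begin{lemma}\cite{KN11}\label{lem:kn}
If $G$ is a planar network with one source and one sink, then $G$ and $G_e$ have the same maximum flow value.
\end{lemma}

\begin{lemma}\label{lem:easy}
Let $G$ be a feasible balanced planar network of size $O(n)$, which either is without vertex capacities or has one source and one sink. After $O(n^3)$ preprocessing time we can decide in $O(r^3)$ time whether $G$ stays feasible when $r$ given arcs are deleted.
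\end{lemma}
\begin{proof}
By Lemma~\ref{lem:kn} we may assume that there are no vertex capacities. We store all distances in the dual graph. Setting $c(e)$ to $0$ has the same effect as adding an arc of length $-g(e)$ parallel to $D(e)$. By Lemmas~\ref{lem:mn} and~\ref{lem:small}, a query is then a test for a negative cycle on $r$ vertices.
\end{proof}

\section{The grid network}\label{sec:grid}

The construction takes nonnegative integers $m_{v,j}$ and $\theta_v$, for $0\le v<N$ and $j\in[d]$, such that
\[
m_{0,j}\ge m_{1,j}\ge\dots\ge m_{N-1,j}\quad\text{for every }j.
\]
It yields a planar network with special arcs $e_1,\dots,e_d$. We will show that deleting the arcs $e_j$ with $j\in J$ lowers the maximum flow value by exactly
\begin{equation}\label{eq:loss}
\lambda(J)=\max\Big\{0,\ \max_{0\le v<N}\Big(\sum_{j\in J}m_{v,j}-\theta_v\Big)\Big\}.
\end{equation}

Put $m_{N,j}=0$, and define
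\[
w_{i,j}=m_{i-1,j}-m_{i,j}\quad(i\in[N]),\qquad \bar m_v=\sum_{j=1}^d m_{v,j},\qquad U=\bar m_0 .
\]
Then $w_{i,j}\ge0$ and $\sum_{i>v}w_{i,j}=m_{v,j}$. Each of the numbers $m_{v,j}$, $\bar m_v$ and $\sum_j w_{i,j}$ is at most $U$.

The \emph{grid network} $G$ has one source $s$. It has vertices $x_{i,j}$ and $z_{i,j}$ for $i\in[N]$ and $j\in[d]$, and sinks $y_{i,j}$ for $0\le i\le N$ and $j\in[d]$. Every $x_{0,j}$ is another name for $s$. The arcs are of four kinds. See Figure~\ref{fig:grid}.
\begin{itemize}
\item For $0\le v<N$ and $j\in[d]$ there is a \emph{riser} $(x_{v,j},x_{v+1,j})$ at \emph{level} $v$. Its capacity is $(N-v)U$ if $j\ge2$, and $(N-v)U-\bar m_v+\theta_v$ if $j=1$. This number is nonnegative since $\bar m_v\le U$.
\item There are arcs $(x_{i,j},z_{i,j})$ and, for $j\ge2$, arcs $(x_{i,j},z_{i,j-1})$, all of capacity $U$.
\item There are arcs $(z_{i,j},y_{i-1,j})$ and $(z_{i,j},y_{i,j})$, all of capacity $U$.
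\item For $j\in[d]$ there is a \emph{switch} $e_j=(s,y_{0,j})$ of capacity $m_{0,j}$.
\end{itemize}

Every $z_{i,j}$ has capacity $U$. The demand of $y_{0,j}$ is $m_{0,j}$, and the demand of $y_{i,j}$ for $i\ge1$ is $U-w_{i,j}$. We also give each sink a capacity equal to its demand, which matters only when directions are ignored. The remaining vertices have infinite capacity. For $0\le v\le N$,
\begin{equation}\label{eq:dem}
\text{the total demand of } y_{0,j},\dots,y_{v,j} \text{ is } vU+m_{v,j}.
\end{equation}
In particular the total demand of $G$ is $NUd$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.8,>=stealth,
 X/.style={circle,fill,inner sep=1.6pt},
 Z/.style={draw,rectangle,inner sep=3.5pt},
 Y/.style={draw,circle,inner sep=2.4pt}]
\node[X,label=below:$s$] (s) at (3.5,-1.3) {};
\foreach \j in {1,2,3} {
 \foreach \i in {1,2} {
  \node[X] (x\i\j) at (2*\j-1,2*\i) {};
  \node[Z] (z\i\j) at (2*\j,2*\i) {};
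 }
 \foreach \i in {0,1,2} { \node[Y] (y\i\j) at (2*\j,2*\i+1) {}; }
 \draw[->,thick] (s) -- (2*\j-1,0) -- (x1\j);
 \draw[->,thick] (x1\j) -- (x2\j);
 \draw[->,dashed] (s) -- (2*\j,0) -- (y0\j);
 \foreach \i/\h in {1/0,2/1} {
  \draw[->] (x\i\j) -- (z\i\j);
  \draw[->] (z\i\j) -- (y\i\j);
  \draw[->] (z\i\j) -- (y\h\j);
 }
}
\foreach \j/\k in {2/1,3/2} {
 \foreach \i in {1,2} { \draw[->] (x\i\j) -- (z\i\k); }
}
\node[left] at (0.9,2) {$x_{1,1}$};
\node[left] at (0.9,4) {$x_{2,1}$};
\node[right] at (6.2,1) {$y_{0,3}$};
\node[right] at (6.2,2) {$z_{1,3}$};
\node[right] at (6.2,3) {$y_{1,3}$};
\node[right] at (6.2,4) {$z_{2,3}$};
\node[right] at (6.2,5) {$y_{2,3}$};
\end{tikzpicture}
\caption{The grid network for $N=2$ and $d=3$. Squares have capacity $U$, and hollow circles are sinks. Risers are bold and switches are dashed.}
\label{fig:grid}
\end{figure}

To draw $G$, place $x_{i,j}$ at $(2j-1,2i)$, $z_{i,j}$ at $(2j,2i)$ and $y_{i,j}$ at $(2j,2i+1)$, and place $s$ below the horizontal axis. Each arc out of $s$ goes straight to the axis and then vertically up to its head. All other arcs are horizontal or vertical segments, and no two arcs cross. So $G$ is planar. It has $n=3Nd+d+1$ vertices, and all but $s$ have degree at most four.

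For $J\subseteq[d]$ we denote by $G_J$ the network $G$ without the switches $e_j$, $j\in J$. Informally, when $e_j$ fails, the vertex $z_{1,j}$ has to serve $y_{0,j}$. Its capacity then leaves $y_{1,j}$ short, so $z_{2,j}$ has to help, and so on. In this way $m_{v,j}$ additional units must climb past level $v$. The risers at that level have $\theta_v$ units to spare, and all columns compete for them.

\section{Minimum cut and maximum flow}\label{sec:value}

We now make this description exact. We first find a cut for each level, and then a flow that matches the best of these cuts. Both lemmas apply to $G_J$ and to the undirected network obtained from it by ignoring directions.

\begin{lemma}\label{lem:cut}
Every flow in $G_J$ has value at most $NUd-\lambda(J)$.
\end{lemma}
\begin{proof}
The value is at most the total demand $NUd$. Fix a level $v$ with $0\le v<N$, and let $X$ consist of
\begin{itemize}
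\item the $d$ risers at level $v$,
\item the vertices $z_{i,j}$ with $1\le i\le v$ and $j\in J$, and
\item the sinks $y_{i,j}$ with $0\le i\le v$ and $j\notin J$.
\end{itemize}
Let $R$ consist of $s$, the vertices $x_{i,j}$ with $1\le i\le v$, and the vertices $z_{i,j}$ with $1\le i\le v$ and $j\notin J$. The set $R$ contains no sink.

Consider an arc of $G_J$ with exactly one endpoint in $R$, in either direction. If it is a riser then it is at level $v$. If it is a switch $e_j$ then $j\notin J$, so its head is in $X$. If it joins some $x_{i,j}\in R$ to a vertex $z_{i,j'}\notin R$ then $j'\in J$, so $z_{i,j'}\in X$. If it joins some $z_{i,j}\in R$ to a sink then this sink is in $X$. There are no other cases, as the neighbors $x_{i,j}$ and $x_{i,j+1}$ of a vertex $z_{i,j}\in R$ are in $R$. Therefore $X$ is a cut, even when directions are ignored.

By \eqref{eq:dem}, the capacity of $X$ is
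\[
\big((N-v)Ud-\bar m_v+\theta_v\big)+|J|\,vU+\sum_{j\notin J}(vU+m_{v,j})
= NUd-\Big(\sum_{j\in J}m_{v,j}-\theta_v\Big).
\]
The lemma follows by choosing the best $v$.
\end{proof}

\begin{lemma}\label{lem:flow}
There is a flow in $G_J$ of value at least $NUd-\lambda(J)$.
\end{lemma}
\begin{proof}
It suffices to treat the directed network. We first meet all demands, overloading only risers with $j=1$. Let $p_{i,j}=0$ if $j\in J$, and $p_{i,j}=w_{i,j}$ otherwise. We will send $U-p_{i,j}$ units through $z_{i,j}$.

We begin with the columns. If $j\notin J$, the switch $e_j$ carries $m_{0,j}$, and every $z_{i,j}$ sends $U-w_{i,j}$ to $y_{i,j}$ and nothing to $y_{i-1,j}$. If $j\in J$, every $z_{i,j}$ sends $m_{i-1,j}$ to $y_{i-1,j}$ and $U-m_{i-1,j}$ to $y_{i,j}$. In the latter case $y_{0,j}$ receives $m_{0,j}$, and for $i\ge1$ the sink $y_{i,j}$ receives
\[
U-m_{i-1,j}+m_{i,j}=U-w_{i,j}.
\]
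This includes $i=N$, since $m_{N,j}=0$. In both cases every sink receives exactly its demand, and $z_{i,j}$ sends out $U-p_{i,j}\le U$.

Next we supply the rows. Let $\rho_{i,j}=\sum_{l=j}^d p_{i,l}$, so that $0\le\rho_{i,j}\le U$ and $\rho_{i,d+1}=0$. The vertex $x_{i,j}$ sends $U-\rho_{i,j}$ to $z_{i,j}$ and, if $j\ge2$, it sends $\rho_{i,j}$ to $z_{i,j-1}$. Then $z_{i,j}$ receives $U-\rho_{i,j}+\rho_{i,j+1}=U-p_{i,j}$, as required.

Conservation now determines the flow on the risers. For $j\ge2$ every $x_{i,j}$ sends $U$ into its row, so the riser at level $v$ carries $(N-v)U$, which is its capacity. For $j=1$ the riser at level $v$ carries
\[
\sum_{i>v}(U-\rho_{i,1})=(N-v)U-\sum_{j\notin J}m_{v,j}.
\]
This amount minus the capacity of the riser equals $\sum_{j\in J}m_{v,j}-\theta_v$, which is at most $\lambda(J)$.

It remains to remove the overload. The graph is acyclic and all amounts are integers, so we can decompose the function that we defined into $NUd$ unit paths from $s$ to the sinks. Each $x_{i,1}$ has only one incoming arc. Hence the risers with $j=1$ that a path uses are those below some level. Among the paths that use such risers, discard $\lambda(J)$ that climb highest, or all of them if there are fewer. The load of each of these risers drops by $\lambda(J)$ or drops to $0$, and no load increases. What is left is a flow of value at least $NUd-\lambda(J)$.
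\end{proof}

The two proofs tolerate a shift, which we will need for monotone updates. Choose integers $L_j\ge0$. Add $L_j$ to the demand and to the capacity of $y_{0,j}$. Give $e_j$ the capacity $L_j$ if $j\in J$, and $L_j+m_{0,j}$ otherwise. In Lemma~\ref{lem:flow} we send $L_j$ more units on every $e_j$. In Lemma~\ref{lem:cut} we add the switches with $j\in J$ to $X$, and then the capacity of $X$ and the total demand both grow by $\sum_j L_j$. So we have the following lemma.

\begin{lemma}\label{lem:value}
The maximum flow value of $G_J$, directed or undirected, is $NUd-\lambda(J)$. With shifts $L_1,\dots,L_d$ it is $NUd-\lambda(J)+\sum_jL_j$.
\end{lemma}

\section{Reduction from subset queries to the grid network}\label{sec:sub}

The numbers $m_{v,j}$ must not increase with $v$, and so they cannot be arbitrary bits. We add a linear term to make them monotone and cancel it in $\theta_v$. A similar cancellation is used for distances in \cite{AD16}.

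\begin{lemma}\label{lem:sub}
Let $S_0,\dots,S_{N-1}$ be subsets of $[d]$, and let $1\le r\le d$. In $O(Nd)$ time we can build a feasible grid network $G$ with $n=3Nd+d+1$ vertices, whose finite capacities are integers of size $O(n^2)$, with the following property. For every $J\subseteq[d]$ of size $r$, the network $G_J$ is infeasible if and only if $J\subseteq S_v$ for some $v$.
\end{lemma}
\begin{proof}
Let $m_{v,j}=N-v+1$ if $j\in S_v$, and $m_{v,j}=N-v$ otherwise. These numbers do not increase with $v$. Let $\theta_v=r(N-v)+r-1$. Since $U\le d(N+1)$, the capacities are $O(N^2d)$. We have $\lambda(\emptyset)=0$, so $G$ is feasible by Lemma~\ref{lem:value}. If $|J|=r$ then
\[
\sum_{j\in J}m_{v,j}-\theta_v=|J\cap S_v|-r+1,
\]
and this is positive exactly when $J\subseteq S_v$. The claim follows from Lemma~\ref{lem:value}.
\end{proof}

To express orthogonality by small sets we split the coordinates into blocks, a standard device (see for example \cite{PW10}).

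\begin{lemma}\label{lem:ov}
Let $a_0,\dots,a_{N-1}\in\{0,1\}^\Delta$, and let $1\le r\le\Delta$. In $O(Nd\Delta)$ time we can build a network $G$ as in Lemma~\ref{lem:sub}, with $d\le r2^{\lceil\Delta/r\rceil}$ columns, that has the following property. For every $b\in\{0,1\}^\Delta$ there is a set $J(b)$ of $r$ columns, computable in $O(\Delta)$ time, such that $G_{J(b)}$ is infeasible if and only if $b$ is orthogonal to some $a_v$.
\end{lemma}
\begin{proof}
Split the coordinates into $r$ nonempty blocks of size at most $\lceil\Delta/r\rceil$. There is a column for each pair $(h,\pi)$, where $h$ is a block and $\pi$ is a $0/1$ vector on $h$. The set $S_v$ contains $(h,\pi)$ if $\pi$ is orthogonal to the restriction of $a_v$ to $h$. The set $J(b)$ contains, for each block $h$, the pair formed by $h$ and the restriction of $b$ to $h$. Then $J(b)\subseteq S_v$ if and only if $b$ is orthogonal to $a_v$, and we apply Lemma~\ref{lem:sub}.
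\end{proof}

\section{Eliminating vertex capacities}\label{sec:sim}

Let $G$ be a feasible network with distinguished arcs $e_1,\dots,e_d$, and let $G_J$ be $G$ without the arcs $e_j$, $j\in J$. A \emph{simulation} of $G$ is a balanced planar network $G'$ without vertex capacities, whose graph, supplies and demands are fixed, and whose capacities may depend on $J$. Each capacity is either constant or of the form
\[
\alpha_0+\sum_{j\in J}\alpha_j
\]
with real coefficients, in which case the arc is \emph{variable}. For every $J\subseteq[d]$, we require the capacities to be nonnegative, and we require $G'$ to be feasible if and only if $G_J$ is feasible.

The network $G'$ may have any size and any number of sources and sinks, and it may be tailored to $G$ in any way. If $G$ is planar with one source and one sink, then by Lemma~\ref{lem:kn} the extended graph is a simulation with $d$ variable arcs. Any other correct replacement of the vertices by planar gadgets, which does not look at the current capacities of $e_1,\dots,e_d$, would also be such a simulation.

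We show that a simulation with few variable arcs holds little information. Its capacities are real numbers, so we cannot count bits directly. We count sign patterns instead, in the manner of Goldberg and Jerrum~\cite{GJ95}. Recall that $\mu$ linear forms on $\mathbb R^P$ take at most
\begin{equation}\label{eq:signs}
\sum_{i=0}^P2^i\binom{\mu}{i}\le(2\mu+1)^P
\end{equation}
different sign patterns in $\{-,0,+\}^\mu$. This is the standard bound on the number of faces of a hyperplane arrangement.

\begin{lemma}\label{lem:count}
Fix sets $J_0,\dots,J_{N-1}\subseteq[d]$ and an integer $K\ge1$. For a feasible network $G$, let $\beta(G)\in\{0,1\}^N$ record which of the networks $G_{J_v}$ are infeasible. Over all $G$ that have a simulation with at most $K$ variable arcs, $\beta(G)$ takes at most
\[
(2NK^4+1)^{P(\lceil\log K\rceil+2)}
\]
values, where $P=K^2+K(d+1)$.
\end{lemma}
\begin{proof}
Let $G'$ be a simulation of $G$. Adding arcs of capacity $0$ and treating them as variable, we may assume that it has exactly $K$ variable arcs. Let $a_1,\dots,a_K$ be their dual arcs, and let $H$ be the rest of the dual graph. The lengths in $H$ do not depend on $J$. Since $G'$ is feasible for $J=\emptyset$, Lemma~\ref{lem:mn} shows that $H$ has no negative cycle. The length $\ell_p(J)$ of $a_p$ is an affine function of the indicator vector of $J$, so it has $d+1$ coefficients.

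By Lemmas~\ref{lem:mn} and~\ref{lem:small}, $G_J$ is infeasible if and only if the $K\times K$ matrix of lengths
\[
T_J(p,q)=\ell_p(J)+\delta(p,q)
\]
has a negative cycle. We replace each infinite $\delta(p,q)$ by a number so large that no simple cycle through this entry is negative for any $J$. Let $\xi\in\mathbb R^P$ list the $K^2$ numbers $\delta(p,q)$ and the coefficients of $\ell_1,\dots,\ell_K$. Each entry $T_J(p,q)$ is a linear form in $\xi$, and this form depends only on $J$, $p$ and $q$.

We test $T_J$ for a negative cycle in $\lceil\log K\rceil+2$ rounds. In the first round we replace each diagonal entry by its minimum with $0$. In each of the next $\lceil\log K\rceil$ rounds we replace the matrix by its $(\min,+)$ square. To do so we compare, for each entry, all pairs among its $K$ candidates, and break ties by index. Entry $(p,q)$ is now the least length of a walk from $p$ to $q$ with at most $2^{\lceil\log K\rceil}$ arcs. In the last round we check whether some diagonal entry is negative.

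Run this test for all $N$ sets $J_v$ in parallel. Once the outcomes of the earlier rounds are fixed, every matrix entry is a fixed linear form in $\xi$. So the next round asks for the signs of at most $NK^4$ fixed linear forms, and by \eqref{eq:signs} it has at most $(2NK^4+1)^P$ outcomes. The sequence of outcomes determines $\beta(G)$, and the bound follows.
\end{proof}

Grid networks, on the other hand, realize every vector $\beta$.

\begin{theorem}\label{thm:sim}
For infinitely many $n$ there is a feasible planar network with $n$ vertices, vertex capacities, one source, and $O(\log n)$ distinguished arcs leaving the source, such that every simulation of it has $\Omega(\sqrt n/\log^{3/2}n)$ variable arcs. The network can be taken directed or undirected.
\end{theorem}
\begin{proof}
Let $d$ be even, let $r=d/2$ and $N=\binom dr$, and let $J_0,\dots,J_{N-1}$ be all the subsets of $[d]$ of size $r$. For $\beta\in\{0,1\}^N$ let $S_v=J_v$ if $\beta_v=1$, and $S_v=\emptyset$ otherwise. Then $J_v$ is contained in one of these sets if and only if $\beta_v=1$. So Lemma~\ref{lem:sub} gives a network $G$ with $\beta(G)=\beta$.

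Suppose that each of these $2^N$ networks has a simulation with at most $K$ variable arcs, where $1\le K\le N$. Since $\log N\le d$, Lemma~\ref{lem:count} gives
\[
N\le\big(K^2+K(d+1)\big)\big(\lceil\log K\rceil+2\big)\log(2NK^4+1)=O\big((K+d)^2d^2\big).
\]
Hence $K=\Omega(\sqrt N/d)$. Each of the networks has $n=\Theta(Nd)$ vertices, and $d=\Theta(\log n)$. So one of them needs $\Omega(\sqrt n/\log^{3/2}n)$ variable arcs.
\end{proof}

In particular, planar gadgets of any size cannot eliminate vertex capacities when there are many sinks. The proof also shows that the response of a planar network with vertex capacities to the failures of $d$ arcs may take $\binom{d}{d/2}$ bits to describe. For a balanced planar network without vertex capacities, $O(d^2)$ numbers suffice by Lemma~\ref{lem:small}.

\section{The lower bound}\label{sec:lb}

We now derive the bounds on running time from Lemma~\ref{lem:ov}. To allow any polynomial preprocessing time we split one side of the OV instance into small groups, as in the work of Abboud and Vassilevska Williams~\cite{AV14}.

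Fix $\gamma\ge1$ and $0<\varepsilon<1$. Let $\eta=\varepsilon^2/(8\gamma)$, and let $C$ be the constant that the OV conjecture gives for $\eta$. Let $A,B$ be sets of $M$ vectors of dimension $\Delta=\lceil C\log M\rceil$, where $M$ is large. Put
\[
N=\lceil M^{1/(4\gamma)}\rceil,
\]
and split $A$ into $\lceil M/N\rceil$ groups of $N$ vectors, repeating vectors in the last group if needed. For each group we build the network of Lemma~\ref{lem:ov} and preprocess it. Then we test, for each $b\in B$, whether $G_{J(b)}$ is feasible. There is an orthogonal pair if and only if one of these $O(M^2/N)$ tests fails.

In both of the proofs below the networks have $n=O(N^2)$ vertices. So $O(n^\gamma)$ preprocessing takes $O(M^{1/2})$ time per group, and building and preprocessing all the networks takes $O(M^{3/2}\log M)$ time. This is $O(M^{2-\eta})$, and it remains to bound the time of the tests.

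\begin{theorem}\label{thm:fail}
Assume the OV conjecture. For all $\gamma\ge1$ and $0<\varepsilon<1$ there is an integer $r$ such that no data structure does the following. It preprocesses, in $O(n^\gamma)$ time, a feasible planar network with $n$ vertices, one source, and integer arc and vertex capacities of size $O(n^2)$. Given $r$ arcs leaving the source, it then decides in $O(n^{1-\varepsilon})$ time whether the network is feasible without them. The same holds for undirected networks.
\end{theorem}
\begin{proof}
Let $r=\lceil4\gamma C/\varepsilon\rceil$. Then $\lceil\Delta/r\rceil\le\varepsilon\log N+2$, so $d\le4rN^\varepsilon$ and $n=O(N^{1+\varepsilon})$. With such a data structure a test takes $O(N^{(1+\varepsilon)(1-\varepsilon)})=O(N^{1-\varepsilon^2})$ time. All tests together take
\[
O\big(M^2N^{-\varepsilon^2}\big)=O\big(M^{2-2\eta}\big)
\]
time, which contradicts the choice of $C$.
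\end{proof}

By Lemma~\ref{lem:easy}, the same task can be done in constant query time, with $\gamma=3$, if there is one sink or if there are no vertex capacities.

\begin{theorem}\label{thm:dyn}
Assume the OV conjecture, and let $\gamma\ge1$ and $0<\varepsilon<1$. Consider planar networks with $n$ vertices, one source, many sinks, and polynomially bounded integer arc and vertex capacities. No algorithm with $O(n^\gamma)$ preprocessing time supports both capacity changes and queries for the exact maximum flow value in $O(n^{1-\varepsilon})$ amortized time per operation. This holds for directed and for undirected networks, even if only $O(\log n)$ different capacities ever change, and even if all changes are increases or all changes are decreases.
\end{theorem}
\begin{proof}
Let $r=\Delta$. Then $d=2\Delta=O(\log n)$ and $n=O(N\log M)$. To test a set $J$, we set the capacities of its switches to $0$, compare the maximum flow value with $NUd$, and restore the capacities. This takes $O(\log M)$ operations. With such an algorithm, all tests together take
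\[
O\big(M^2N^{-\varepsilon}\log^2M\big)=O\big(M^{2-2\eta}\log^2M\big)
\]
time, which contradicts the choice of $C$.

For monotone changes we use the shifts of Lemma~\ref{lem:value}, and leave the supply of $s$ unbounded. To use only increases, start with $L_j=0$. To put $j$ into $J$, raise the demand and the capacity of $y_{0,j}$ by $m_{0,j}$. This is the shifted network with $j\in J$ and with $L_j$ larger by $m_{0,j}$. To take $j$ out of $J$, raise $c(e_j)$ by $m_{0,j}$.

To use only decreases, start with $L_j=Mm_{0,j}$. To put $j$ into $J$, lower $c(e_j)$ by $m_{0,j}$. To take it out, lower the demand and the capacity of $y_{0,j}$ by $m_{0,j}$, which lowers $L_j$ by the same amount. There are $M$ tests on each network, so $L_j$ stays nonnegative.

In both cases we know $\sum_jL_j$, so the maximum flow value reveals $\lambda(J)$. A test still takes $O(\log M)$ operations. The capacities are polynomial in $n$, since $M\le N^{4\gamma}$.
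\end{proof}

The operations in these proofs do not depend on earlier answers. If the conjecture is assumed for randomized algorithms, then both theorems extend to algorithms that answer each query correctly with probability $2/3$. We run $O(\log M)$ independent copies and take majorities, which the slack in the exponent absorbs.

Theorems~\ref{thm:sim} and~\ref{thm:fail} also hold for directed networks with one source and \emph{one} sink, on the same face, if arcs may have lower bounds. Here feasible means that some flow obeys all the bounds. To see this, remove the demands and capacities of the vertices $y_{i,j}$, and add a sink $t$ above the grid. Subdivide each arc $(x_{i,j},z_{i,j})$ by a vertex $q_{i,j}$ of infinite capacity. For each column $j$ add the path
\[
y_{0,j},\ q_{1,j},\ y_{1,j},\ \dots,\ q_{N,j},\ y_{N,j},\ t .
\]
The graph stays planar, with $s$ and $t$ on the outer face. On the portion of the path from $y_{v,j}$ to $y_{v+1,j}$, or to $t$ if $v=N$, set both the lower and the upper bound to $vU+m_{v,j}$. The forced flow passes through each $q_{i,j}$ unchanged. By \eqref{eq:dem}, it makes each $y_{i,j}$ draw exactly its former demand from the old arcs. So feasibility is the same as before for every $J$.

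Finally, after each change we can split the vertices, join all sinks to a new sink, and run the algorithm of Chen et al.~\cite{CKLPGS22}. For polynomially bounded integer capacities this takes $n^{1+o(1)}$ time. Hence the exponent in Theorems~\ref{thm:fail} and~\ref{thm:dyn} is the best possible, and it is attained by an algorithm that makes no use of planarity.

\begin{thebibliography}{99}

\bibitem{AD16}
A.~Abboud and S.~Dahlgaard.
\newblock Popular conjectures as a barrier for dynamic planar graph algorithms.
\newblock In {\em Proc.\ FOCS}, 2016. arXiv:1605.03797.

\bibitem{AMW23}
A.~Abboud, S.~Mozes, and O.~Weimann.
\newblock What else can Voronoi diagrams do for diameter in planar graphs?
\newblock In {\em Proc.\ ESA}, 2023.

\bibitem{AV14}
A.~Abboud and V.~Vassilevska Williams.
\newblock Popular conjectures imply strong lower bounds for dynamic problems.
\newblock In {\em Proc.\ FOCS}, 2014.

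\bibitem{BKMNW17}
G.~Borradaile, P.~N.~Klein, S.~Mozes, Y.~Nussbaum, and C.~Wulff-Nilsen.
\newblock Multiple-source multiple-sink maximum flow in directed planar graphs in near-linear time.
\newblock {\em SIAM J.\ Comput.} 46, 2017. arXiv:1105.2228.

\bibitem{CKLPGS22}
L.~Chen, R.~Kyng, Y.~P.~Liu, R.~Peng, M.~Probst Gutenberg, and S.~Sachdeva.
\newblock Maximum flow and minimum-cost flow in almost-linear time.
\newblock In {\em Proc.\ FOCS}, 2022.

\bibitem{D16}
S.~Dahlgaard.
\newblock On the hardness of partially dynamic graph problems and connections to diameter.
\newblock In {\em Proc.\ ICALP}, 2016.

\bibitem{EFMM21}
J.~Enoch, K.~Fox, D.~Mesica, and S.~Mozes.
\newblock A faster algorithm for maximum flow in directed planar graphs with vertex capacities.
\newblock In {\em Proc.\ ISAAC}, 2021. arXiv:2101.11300.

\bibitem{FF62}
L.~R.~Ford and D.~R.~Fulkerson.
\newblock {\em Flows in Networks}.
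\newblock Princeton University Press, 1962.

\bibitem{GJ95}
P.~W.~Goldberg and M.~R.~Jerrum.
\newblock Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers.
\newblock {\em Machine Learning} 18: 131--148, 1995.

\bibitem{GHP20}
G.~Goranci, M.~Henzinger, and P.~Peng.
\newblock Improved guarantees for vertex sparsification in planar graphs.
\newblock {\em SIAM J.\ Discrete Math.} 34, 2020. arXiv:1702.01136.

\bibitem{INSW11}
G.~F.~Italiano, Y.~Nussbaum, P.~Sankowski, and C.~Wulff-Nilsen.
\newblock Improved algorithms for min cut and max flow in undirected planar graphs.
\newblock In {\em Proc.\ STOC}, 2011.

\bibitem{KN11}
H.~Kaplan and Y.~Nussbaum.
\newblock Maximum flow in directed planar graphs with vertex capacities.
\newblock {\em Algorithmica} 61, 2011. arXiv:0905.0451.

\bibitem{K24}
A.~Karczmarz.
\newblock Max $s,t$-flow oracles and negative cycle detection in planar digraphs.
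\newblock In {\em Proc.\ SODA}, 2024. arXiv:2311.01094.

\bibitem{KPZ19}
N.~Karpov, M.~Pilipczuk, and A.~Zych-Pawlewicz.
\newblock An exponential lower bound for cut sparsifiers in planar graphs.
\newblock {\em Algorithmica} 81, 2019. arXiv:1706.06086.

\bibitem{KN94}
S.~Khuller and J.~Naor.
\newblock Flow in planar graphs with vertex capacities.
\newblock {\em Algorithmica} 11: 200--225, 1994.

\bibitem{MN95}
G.~L.~Miller and J.~Naor.
\newblock Flow in planar graphs with multiple sources and sinks.
\newblock {\em SIAM J.\ Comput.} 24: 1002--1017, 1995.

\bibitem{PW10}
M.~P\u{a}tra\c{s}cu and R.~Williams.
\newblock On the possibility of faster SAT algorithms.
\newblock In {\em Proc.\ SODA}, 2010.

\bibitem{W19}
Y.~Wang.
\newblock Maximum integer flows in directed planar graphs with vertex capacities and multiple sources and sinks.
\newblock In {\em Proc.\ SODA}, 2019. arXiv:1804.08683.

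\bibitem{W05}
R.~Williams.
\newblock A new algorithm for optimal 2-constraint satisfaction and its implications.
\newblock {\em Theoret.\ Comput.\ Sci.} 348: 357--365, 2005.

\bibitem{ZLC08}
X.~Zhang, W.~Liang, and G.~Chen.
\newblock Computing maximum flows in undirected planar networks with both edge and vertex capacities.
\newblock In {\em Proc.\ COCOON}, LNCS 5092: 577--586, 2008.

\end{thebibliography}
\end{document}
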